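\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fbar}{\bar F}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{Cumulants, Minima, and the Smoothness Needed to Characterize the Exponential Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagyan and Richards (2026) characterized the exponential distribution by an identity, indexed by the partitions of $\{1,\ldots,n\}$, for minima with independent random coefficients $R_1,\ldots,R_n$. They assumed that the survival function is entire of exponential type and that its first $n-1$ derivatives at the origin are those of an exponential law.

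We determine how far the analyticity assumption can be relaxed when $R_1=1$ and $R_2,\ldots,R_n$ have smooth positive densities on an interval $[a,b]$, $a>1$. For all such coefficients, infinite differentiability near the origin suffices. For every $n\ge2$ and a dense set of such coefficients, no finite order of differentiability suffices: with the coefficients held fixed, there is for every $k$ a non-exponential $C^k$ survival function that satisfies the identity on the whole half-line and has the same first $k$ derivatives at the origin as $e^{-t}$.

When all coefficients equal $1$, contact with $e^{-t}$ of order $n\log n+O(n)$ is enough. This order is best possible if the identity is imposed only near the origin.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge2$, be independent nonnegative random variables with common survival function $\Fbar(t)=\P(X_1\ge t)$. The exponential distributions satisfy $n\min(X_1,\ldots,X_n)\eqdist X_1$. So do the survival functions $\exp(-t\,p(\log t))$, where $p$ has period $\log n$ and is $C^1$-close to $1$, but a single derivative at the origin rules out all non-exponential solutions \cite{Gupta}. Versions of this characterization with unequal or random coefficients are treated by Bryc \cite[Section 3.4]{Bryc} and by Shimizu and Davies \cite{SD}. For other characterizations with random coefficients, see \cite{KKM,KV,ZKM}.

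Bagyan and Richards \cite{BR} recently found a generalization modeled on the joint cumulant. Let $R_1,\ldots,R_n$ be positive random variables, independent of each other and of the sample. Write $[n]=\{1,\ldots,n\}$ and $R_B=\sum_{m\in B}R_m$, and let $\Pi_n$ be the set of partitions of $[n]$. Their identity is
\begin{equation}\label{eq_main}
\sum_{\nu\in\Pi_n}(-1)^{|\nu|-1}(|\nu|-1)!\;
\P\Big(\min_{B\in\nu}\frac{X_{\min(B)}}{R_B}\ge t\Big)=0,\qquad t\ge0 .
\end{equation}
Suppose that each $R_m$ has an exponential moment, that $\Fbar$ extends to an entire function of exponential type, and that, for some $\lambda$,
\begin{equation}\label{eq_initial}
\Fbar^{(j)}(0)=(-\lambda)^j,\qquad j=0,\ldots,n-1 .
\end{equation}
Then \eqref{eq_main} implies that $X_1$ is exponential \cite[Theorem 5.1]{BR}.

The classical case suggests that finitely many derivatives should be enough here too, at least for bounded coefficients. We show that this is false, and we identify the order of differentiability that is needed, for coefficients satisfying the following condition.
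\begin{itemize}
\item[(C)] $R_1=1$ and, for some $1<a<b$, the variables $R_2,\ldots,R_n$ take values in $[a,b]$ and have densities $f_2,\ldots,f_n$ that are positive and $C^\infty$ on $[a,b]$.
\end{itemize}
Under (C), analyticity can be replaced by infinite differentiability near the origin (Theorem \ref{thm_smooth}). After an arbitrarily small perturbation of $f_n$, it cannot be replaced by $C^k$ for any $k$ (Theorem \ref{thm_counter}).

To see where the counterexamples come from, take $n=2$ and write $\Fbar(t)=e^{-t}(1+\delta(t))$. To first order in $\delta$, \eqref{eq_main} reads
$$
\delta(t)=\frac{\E\big[e^{-tR_2}\{\delta(t+tR_2)-\delta(tR_2)\}\big]}{\E e^{-tR_2}} .
$$
For large $t$ the weight $e^{-tR_2}$ concentrates $R_2$ at $a$, so $t^s$ is an approximate solution whenever $(1+a)^s=1+a^s$. This equation has infinitely many roots with $\Re s<0$, and they give infinitely many solutions that decay at infinity. For small $t$ the corresponding equation is $\E(1+R_2)^s=1+\E R_2^s$. Since $R_2$ has a density, it has only finitely many roots with $\Re s\le k$. Thus finitely many linear conditions force a solution to vanish to order $k$ at the origin. The main difficulty is to pass to the nonlinear equation, which requires those conditions to be independent. We prove that they are independent for a generic density.

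The nearest analog that we know concerns identically distributed linear forms. There Marcinkiewicz \cite{Marc} deduced normality from the existence of all moments, and Linnik \cite{Linnik} related the remaining solutions to the zeros of an exponential sum. Our use of such zeros follows Linnik. The proof of Theorem \ref{thm_smooth} adapts the Paley--Wiener argument of Henry \cite{Henry} for rapidly decaying solutions of delay equations, and Lemma \ref{lem_expansion} is an instance of the Mellin transform method of Kondrat'ev \cite{Kondratev}.

Section \ref{sec_smooth} proves the characterization under infinite differentiability, and Section \ref{sec_counter} constructs the counterexamples. Section \ref{sec_equal} treats equal coefficients, and Section \ref{sec_conclusions} lists what remains open.

\section{A characterization under infinite differentiability}\label{sec_smooth}

Unless stated otherwise, $A$ ranges over the non-empty subsets of $[n]$, and $C$ denotes a constant that may change from line to line. We put $\ell_A(t)=\E e^{-tR_A}$ and $\ell_m=\ell_{\{m\}}$, with $R_\emptyset=0$. Setting $c_\nu=(-1)^{|\nu|-1}(|\nu|-1)!$ and using independence, we can write \eqref{eq_main} as
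\begin{equation}\label{eq_product}
\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}\E\Fbar(tR_B)=0 .
\end{equation}
By \cite[Lemma 2.4]{BR}, for every set function $h$,
\begin{equation}\label{eq_Moebius}
\sum_{\nu\in\Pi_n}c_\nu=0,\qquad
\sum_{\nu\in\Pi_n}c_\nu\sum_{B\in\nu}h(B)=\sum_A(-1)^{n-|A|}h(A).
\end{equation}

\begin{theorem}\label{thm_smooth}
Assume {\rm (C)}. Let $\Fbar$ be a survival function that is infinitely differentiable on some interval $[0,t_0)$ and satisfies \eqref{eq_main} and \eqref{eq_initial}. Then $\lambda>0$ and $\Fbar(t)=e^{-\lambda t}$ for all $t\ge0$.
\end{theorem}

\subsection{Preliminaries}

Assume (C). Let $M_A$ be the largest point in the support of $R_A$, and let $M=M_{[n]}$. Define the entire functions
$$
\mu_A(s)=\E R_A^s,\qquad D(s)=\sum_A(-1)^{|A|-1}\mu_A(s).
$$

\begin{lemma}\label{lem_symbol}
{\rm (i)} $D$ has finitely many zeros in each half-plane $\Re s\le\sigma$ and in each horizontal strip.

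{\rm (ii)} There are $c>0$ and $\sigma_0>1$ such that every $s$ with $\Re s\ge\sigma_0$ is the center of a circle, of radius at most $1/4$, on which $|D|\ge c\max_A|\mu_A(s)|$.
\end{lemma}

\begin{proof}
For $A\ne\{1\}$, the variable $R_A$ has a density supported in $[a,M]$. By the Riemann--Lebesgue lemma and the inequality $a>1$, we have $D(s)\to1$ as $|s|\to\infty$ with $\Re s\le\sigma$. This proves the first assertion in (i).

Let $j=|A\setminus\{1\}|$. Integrating by parts once in each variable $R_m$, $m\in A\setminus\{1\}$, gives
$$
\mu_A(s)=\frac{1}{(s+1)\cdots(s+j)}\int x^{s+j}\,\omega_A(\mathrm{d}x),
$$
where $\omega_A$ is a finite signed measure on $[1,M_A]$ with an atom of mass $\prod_{m\in A\setminus\{1\}}f_m(b)>0$ at $M_A$. Hence, for some $C_A>0$,
\begin{equation}\label{eq_mu}
\mu_A(s)=C_AM_A^s\,s^{-j}(1+o(1))\qquad\text{as }\Re s\to\infty,
\end{equation}
uniformly in $\Im s$. In a horizontal strip the term $A=[n]$ eventually dominates, which completes the proof of (i).

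If (ii) fails, choose $s_i$ with $\Re s_i\to\infty$ at which it fails for $c=1/i$. By \eqref{eq_mu}, along a subsequence and locally uniformly in $z$,
$$
\frac{D(s_i+z)}{\max_A|\mu_A(s_i)|}\longrightarrow\sum_A(-1)^{|A|-1}\gamma_AM_A^z,\qquad\max_A|\gamma_A|=1 .
$$
Since $b>1$, the number $M_A$ determines both $j$ and $|A|$. By \eqref{eq_mu}, terms with the same $M_A$ are therefore positive multiples of one another, so the limit is not identically zero. It then has no zero on some circle $|z|=\rho\le1/4$, contrary to the choice of $s_i$.
\end{proof}

We call a function \emph{flat} if it is $O(t^k)$ as $t\to0$ for every $k$.

\begin{lemma}\label{lem_flat}
Let $u$ be bounded, measurable and flat on $(0,\infty)$, and put $u_A(t)=\E u(tR_A)$. If
\begin{equation}\label{eq_flat}
\Big|\sum_A(-1)^{|A|-1}u_A(t)\Big|\le C\min(t,1)\sum_{A\ne[n]}|u_A(t)|,\qquad t>0,
\end{equation}
then $u=0$ almost everywhere.
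\end{lemma}

\begin{proof}
Let $\|g\|_\sigma^2=\int_0^\infty|g(t)|^2t^{-2\sigma-1}\dd t$, so that $\|u_A\|_\sigma<\infty$ for all $\sigma>0$. The Mellin transform $U(s)=\int_0^\infty u(t)t^{-s-1}\dd t$ is holomorphic for $\Re s>0$. The transform of $u_A$ is $\mu_AU$, and that of $g=\sum_A(-1)^{|A|-1}u_A$ is $DU$.

Apply the maximum principle to $U$ on the circle in Lemma \ref{lem_symbol}(ii), and then the mean value inequality to $|DU|^2$. For $\Re s\ge\sigma_0$ this gives
$$
\sum_A|\mu_A(s)U(s)|^2\le C\iint_{x^2+y^2\le1/4}|(DU)(s+x+\ii y)|^2\dd x\dd y .
$$
Integrating along $\Re s=\sigma$ and using Plancherel's theorem, we get
$$
\sum_A\|u_A\|_\sigma^2\le C\sup_{|x|\le1/2}\|g\|_{\sigma+x}^2\le C\sum_A\|u_A\|_{\sigma-1/2}^2 .
$$
The last step uses \eqref{eq_flat} and $\min(t,1)\le t^{x+1/2}$. The constants do not depend on $\sigma\ge\sigma_0$. Since $u_{\{1\}}=u$, iteration gives $\|u\|_\sigma\le C^\sigma$ along a sequence $\sigma\to\infty$. Thus $u=0$ almost everywhere on $(0,1/C)$.

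Suppose that the support of $u$ is non-empty, with least point $t_1>0$. For $A\ne[n]$ we have $M_A\le M-1$, so $u_A=0$ almost everywhere on $(0,t_1/(M-1))$. By \eqref{eq_flat}, the same holds for $u_{[n]}$. However, in the variable $\log t$, the function $u_{[n]}$ is a convolution of two functions whose supports are bounded below. By Titchmarsh's theorem \cite{Titchmarsh} the least points of the supports add, so the support of $u_{[n]}$ begins at $t_1/M$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm_smooth}}

Monotonicity gives $\lambda\ge0$. Let $u(t)=\Fbar(t)-e^{-\lambda t}$, substitute $\E\Fbar(tR_B)=\ell_B(\lambda t)+u_B(t)$ in \eqref{eq_product}, and multiply out. By \eqref{eq_Moebius}, the terms free of $u$ cancel and the linear terms add up to
$$
\sum_A(-1)^{n-|A|}\ell_{[n]\setminus A}(\lambda t)\,u_A(t).
$$
Every other term contains at least two factors $u_B$ with $B\ne[n]$. Both $|u_B(t)|$ and $1-\ell_{[n]\setminus A}(\lambda t)$ are at most $C\min(t,1)$, so \eqref{eq_flat} holds.

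If $u$ is not flat, then $u(t)\sim\gamma t^j$ with $\gamma\ne0$, and $j\ge n$ by \eqref{eq_initial}. Then \eqref{eq_flat} gives $D(j)=0$. But by inclusion-exclusion, $(-1)^{n-1}D(j)$ is the expectation of the sum of those terms of $(R_1+\cdots+R_n)^j$ that contain every $R_m$, and this is positive. Hence $u$ is flat, and Lemma \ref{lem_flat} and monotonicity give $\Fbar(t)\equiv e^{-\lambda t}$. Finally, $\lambda>0$ because $\Fbar(t)\to0$ as $t\to\infty$. \qed

\section{Non-exponential solutions with finitely many derivatives}\label{sec_counter}

Our main result shows that the smoothness required in Theorem \ref{thm_smooth} cannot be lowered to any finite order, even an order that depends on the coefficients.

\begin{theorem}\label{thm_counter}
Let $n\ge2$ and let $f_2,\ldots,f_n$ be as in {\rm (C)}. There is an arbitrarily small perturbation of $f_n$ in $C^\infty[a,b]$, preserving {\rm (C)}, after which the following holds. For every integer $k\ge n-1$ and every $\varepsilon>0$ there is a non-exponential survival function $\Fbar$ such that
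\begin{enumerate}[label={\rm(\roman*)},nosep]
\item \eqref{eq_main} holds for all $t\ge0$;
\item $\Fbar\in C^k[0,\infty)\cap C^\infty(0,\infty)$, and $\Fbar^{(j)}(0)=(-1)^j$ for $j=0,\ldots,k$;
\item the hazard rate $-\Fbar'/\Fbar$ lies in $[1-\varepsilon,1+\varepsilon]$, and $e^t\Fbar(t)\to1$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{example}
Take $n=2$. There is a random variable $R$ on $[2,3]$, independent of the sample and with a smooth density as close to the uniform density as we wish, for which
$$
\frac{X_1}{1+R}\eqdist\min\Big\{X_1,\frac{X_2}{R}\Big\}
$$
has non-exponential solutions with $\Fbar\in C^k[0,\infty)$ for every $k$, and none with $\Fbar\in C^\infty[0,\infty)$.
\end{example}

\subsection{Preliminaries}

Assume (C). For a function $Y$ of the coefficients, let $\langle Y\rangle_t=\E[e^{-tR_{[n]}}Y]/\ell_{[n]}(t)$, and put
$$
T_A\delta(t)=\langle\delta(tR_A)\rangle_t=\E\big[e^{-tR_A}\delta(tR_A)\big]/\ell_A(t).
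$$
The function $\Fbar(t)=e^{-t}(1+\delta(t))$ satisfies \eqref{eq_product} if and only if
$$
\Phi(\delta):=(-1)^{n-1}\sum_{\nu\in\Pi_n}c_\nu\prod_{B\in\nu}(1+T_B\delta)=0 .
$$
By \eqref{eq_Moebius}, $\Phi(0)=0$ and the linear part of $\Phi$ is
\begin{equation}\label{eq_L}
L\delta(t)=\sum_A(-1)^{|A|-1}T_A\delta(t)=\delta(t)+\int_a^MK(t,x)\,\delta(tx)\dd x .
\end{equation}
Here $K(t,x)=\sum_{A\ne\{1\}}(-1)^{|A|-1}e^{-tx}f_A(x)/\ell_A(t)$, where $f_A$ is the density of $R_A$.

For $m\ge2$, Watson's lemma gives $\ell_m(t)\sim f_m(a)e^{-at}/t$ as $t\to\infty$ with $|\arg t|\le\pi/4$. The density of a sum of independent variables is bounded by the supremum of the density of any one summand, so
\begin{equation}\label{eq_K}
|K(t,x)|\le C(1+t),\qquad t\ge0 .
\end{equation}
The same asymptotic formula, together with continuity for bounded $t$, gives an open sector $\Sigma$ about the positive axis, contained in $|\arg t|<\pi/4$, on which $\ell_m(\Re t)\le2|\ell_m(t)|$ for all $m$. Hence $|\langle Y\rangle_t|\le2^n\sup|Y|$ on $\Sigma$. If $Y$ is a smooth function of $R_2,\ldots,R_n$, then Taylor's formula and Watson's lemma give
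\begin{equation}\label{eq_Watson}
\langle Y\rangle_t\sim Y(a,\ldots,a)+y_1t^{-1}+y_2t^{-2}+\cdots,\qquad t\to\infty\text{ in }\Sigma .
\end{equation}

A \emph{log-power sum} is a finite sum of terms $t^zQ(\log t)$, where $z\in\C$ is called the \emph{exponent} and $Q$ is a polynomial. An \emph{expansion} at $0$ is an asymptotic series of such terms, with finitely many exponents in each left half-plane. Expansions at infinity are defined in the same way. Expansions are unique. The product of two non-zero expansions is non-zero, as one sees by ordering the exponents by real part and then by imaginary part.

Let $\omega\ne0$ be a signed measure with compact support in $(0,\infty)$, and let $p(s)=\int x^s\omega(\mathrm{d}x)$. The operator $g\mapsto\int g(tx)\,\omega(\mathrm{d}x)$ acts by
\begin{equation}\label{eq_action}
t^zQ(\log t)\longmapsto t^z\,[p(z+\partial)Q](\log t),
\end{equation}
where $\partial Q=Q'$. It maps $t^z\C[\log t]$ onto itself, and it is injective there if $p(z)\ne0$.

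We first describe the behavior of solutions at the origin.

\begin{lemma}\label{lem_expansion}
Let $Pg(t)=g(t)+\int H(t,x)g(tx)\dd x$, where $x$ ranges over a compact subinterval of $(0,\infty)$. Suppose that $H$ is smooth in $t\ge0$, and that $H$ and each of its $t$-derivatives are bounded for bounded $t$. Put $p(s)=1+\int H(0,x)x^s\dd x$. Let $g$ be continuous on $(0,\infty)$, with $g=O(t^\alpha)$ as $t\to0$.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item Suppose that $\sigma$ is not congruent modulo $1$ to the real part of a zero of $p$, and that $Pg=o(t^\sigma)$. Then $g=q+o(t^\sigma)$, where $q$ belongs to a finite-dimensional space of log-power sums that depends only on $P$, $\alpha$ and $\sigma$.
\item If $Pg=0$, then $g$ has an expansion at $0$. In each congruence class modulo $1$ that occurs in it, the lowest exponent is a zero of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
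Let $P_0$ be the operator with kernel $H(0,x)$. The function $p-1$ is square integrable on vertical lines and tends to $0$ uniformly in vertical strips. If $\beta\equiv\sigma\pmod 1$, then $p$ has no zero on the line $\Re s=\beta$. By Wiener's lemma, on that line
$$
1/p(s)=1+\int_0^\infty\kappa_\beta(x)x^s\dd x,\qquad\int_0^\infty|\kappa_\beta(x)|x^\beta\dd x<\infty .
$$
The operator $S_\beta G(t)=G(t)+\int\kappa_\beta(x)G(tx)\dd x$ inverts $P_0$ on the continuous functions bounded by a multiple of $t^\beta$. It also preserves the property of being $o(t^\beta)$ at $0$. By Mellin inversion and the residue theorem, $\kappa_\beta-\kappa_{\beta+1}$ is a linear combination of functions $x^{-s-1}(\log x)^i$, where $s$ runs over the finitely many zeros of $p$ with $\beta<\Re s<\beta+1$. So if $G$ vanishes for large $t$ and is $o(t^{\beta+1})$ at $0$, then $S_\beta G-S_{\beta+1}G$ lies in a fixed finite-dimensional space of log-power sums.

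We prove (i) by raising $\beta$ in unit steps, starting below $\alpha$ with $q=0$. Suppose that $g=q+g_1$, where $g_1=o(t^\beta)$ and $\beta+1\le\sigma$. Taylor's formula for $H$ gives a log-power sum $q_1$ with $Pq=q_1+o(t^{\beta+1})$. Since $Pq=o(t^\beta)$, the exponents of $q_1$ have real parts greater than $\beta$. By \eqref{eq_action}, there is a log-power sum $q_2$ with the same exponents such that $P_0q_2=q_1$. Then
$$
P_0(g_1+q_2)=Pg-(Pq-q_1)-(P-P_0)g_1=o(t^{\beta+1}).
$$
Let $g_2$ be a continuous function that equals $g_1+q_2$ near $0$ and vanishes for large $t$, and put $G=P_0g_2$. Then $g_2=S_\beta G$, which is a log-power sum plus $o(t^{\beta+1})$. At each step the exponents and the degrees in $\log t$ are confined to finite sets that do not depend on $g$. This proves (i).

If $Pg=0$, then (i) applies with arbitrarily large $\sigma$ and gives an expansion. The operator $P$ acts on each term by \eqref{eq_action}, up to terms with exponents $z+1,z+2,\ldots$. Hence the lowest term $t^zQ(\log t)$ of a class satisfies $p(z+\partial)Q=0$, and so $p(z)=0$.
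\end{proof}

We turn to the behavior at infinity. Let $r_1=1$, $r_2=\cdots=r_n=a$, and $r_A=\sum_{m\in A}r_m$. Put
$$
L_\infty q(t)=\sum_A(-1)^{|A|-1}q(tr_A),\qquad D_\infty(s)=\sum_A(-1)^{|A|-1}r_A^s .
$$

\begin{lemma}\label{lem_zeros}
$D_\infty$ has infinitely many distinct zeros $s_1,s_2,\ldots$ with $\Re s_j<0<\Im s_j$.
\end{lemma}

\begin{proof}
We use Jessen's theorem \cite{JT}: for a non-zero exponential sum such as $D_\infty$, the mean
$$
\varphi(\sigma)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\log|D_\infty(\sigma+\ii\tau)|\dd\tau
$$
exists and is convex in $\sigma$, and it is affine on an open interval if and only if the corresponding vertical strip contains no zero.

The terms of $D_\infty$ with the smallest and largest bases are $1$ and $\pm r_{[n]}^s$. Hence $\varphi(\sigma)=0$ for large negative $\sigma$, and $\varphi(\sigma)=\sigma\log r_{[n]}$ for large positive $\sigma$. If there were no zero with $\Re s<0$, then $\varphi(0)=0$, and convexity would force $\varphi(\sigma)=\sigma\log r_{[n]}$ for all $\sigma\ge0$. This is impossible, because $D_\infty(1)=0$. So there is a zero with $\Re s<0$.

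By simultaneous Diophantine approximation, there are $\tau_i\to\infty$ such that $D_\infty(s+\ii\tau_i)\to D_\infty(s)$ locally uniformly. Hurwitz's theorem now gives the result.
\end{proof}

Fix $N$ with $4^na^{-N}\le1/2$, outside the countable additive group generated by $1$ and the numbers $\Re s_j$. Since $D_\infty(s_j)=0$ implies $1\le2^na^{\Re s_j}$, we have $\Re s_j>-N$. By \eqref{eq_L},
\begin{equation}\label{eq_contraction}
\sup|t|^N|Lg(t)-g(t)|\le\tfrac12\sup|t|^N|g(t)|,
\end{equation}
where both suprema may be taken over $(0,\infty)$, over a half-line $[T,\infty)$, or over $\Sigma$. Thus $L$ is invertible on the continuous functions on $(0,\infty)$ for which $t^Ng$ is bounded. It is likewise invertible on the holomorphic functions on $\Sigma$ with that property.

\begin{lemma}\label{lem_formal}
Let $\mathcal P$ be the space of real log-power sums whose exponents have real parts greater than $-N$ and lie in the additive semigroup generated by $-1$ and all $s_j,\bar s_j$. There are linearly independent $\phi_1,\phi_2,\ldots\in\mathcal P$ with $L\phi_j=o(|t|^{-N})$ as $t\to\infty$ in $\Sigma$. Moreover, for each $J$ there is a polynomial map $c\mapsto q_c$ from $\R^J$ into a finite-dimensional subspace of $\mathcal P$, with linear part $\sum_{j\le J}c_j\phi_j$, such that
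$$
\Phi(q_c)=o(t^{-N})\ \text{ as }t\to\infty,\qquad q_c=0\iff c=0 .
$$
\end{lemma}

\begin{proof}
For $q\in\mathcal P$, expand $\Phi(q)$ by \eqref{eq_Watson} and discard the exponents with real part less than $-N$. No exponent has real part equal to $-N$, so
$$
\Phi(q)=L_\infty q+\mathcal R(q)+o(|t|^{-N})\quad\text{in }\Sigma,\qquad\mathcal R(q)\in\mathcal P .
$$
Each term of the polynomial map $\mathcal R$ is either at least quadratic in $q$, or linear in $q$ with a factor $1/t$. By \eqref{eq_action}, $L_\infty$ has a real linear right inverse $G$ on $\mathcal P$ that preserves exponents.

Starting from $q=0$, iterate the map $q\mapsto\sum_{j\le J}c_j\Re t^{s_j}-G\mathcal R(q)$. Let $\eta=\min(1,|\Re s_1|,\ldots,|\Re s_J|)$. By induction, the change made at step $i$ has only exponents with real part at most $-i\eta$. The iteration therefore stops after at most $N/\eta+1$ steps, at a polynomial $q_c$ in $c$ such that $q_0=0$ and
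\begin{equation}\label{eq_qc}
q_c+G\mathcal R(q_c)=\sum_{j\le J}c_j\Re t^{s_j}.
\end{equation}
Applying $L_\infty$ gives $L_\infty q_c+\mathcal R(q_c)=0$. The functions $\Re t^{s_j}$ are linearly independent, so $q_c=0$ only if $c=0$.

The coefficient $\phi_j$ of $c_j$ in $q_c$ does not depend on $J$. Taking linear parts in \eqref{eq_qc} shows that the $\phi_j$ are linearly independent and that $L\phi_j=o(|t|^{-N})$ in $\Sigma$.
\end{proof}

For $\sigma>0$, let $E_\sigma$ be the Banach space of real continuous functions on $(0,\infty)$ that are $o(t^\sigma)$ at $0$ and $o(t^{-N})$ at infinity. Its norm is $\sup|g|/w$, where $w(t)=\min(t^\sigma,t^{-N})$. Fix a continuous function $\chi$ equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Then $L(\chi\phi_j)$ and $\Phi(\chi q_c)$ belong to every $E_\sigma$. We call $\sigma$ \emph{regular} if it is not congruent modulo $1$ to the real part of a zero of $D$. All but countably many $\sigma$ are regular.

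\begin{lemma}\label{lem_Fredholm}
If $\sigma>0$ is regular, then $L:E_\sigma\to E_\sigma$ is a Fredholm operator.
\end{lemma}

\begin{proof}
The operator is bounded, and it is injective by \eqref{eq_contraction}. For $g\in E_\sigma$, \eqref{eq_contraction} gives a unique solution of $L\delta=g$ with $t^N\delta$ bounded, and shows that $\delta=o(t^{-N})$ at infinity. By Lemma \ref{lem_expansion}(i), finitely many linear conditions on $g$ ensure that $\delta=o(t^\sigma)$ at $0$. So the range has finite codimension, and hence is closed.
\end{proof}

The next lemma allows us to remove the cokernel by perturbing $f_n$. Define $\widetilde L$ and $\widetilde D$ in the same way as $L$ and $D$, but with the sums restricted to non-empty $A\subseteq[n-1]$. If $R_n$ is replaced by a constant $r$, then $L$ becomes
\begin{equation}\label{eq_Lr}
L^{(r)}\delta(t)=\widetilde L\delta(t)+\sum_{A\subseteq[n-1]}(-1)^{|A|}\big\langle\delta(t(r+R_A))\big\rangle_t ,
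\end{equation}
where the sum includes $A=\emptyset$. Fix a non-degenerate compact interval $I\subset(a,b)$, and let $C_I^\infty$ be the space of real smooth functions supported in $I$. For $h\in C_I^\infty$, put
$$
B_h\delta(t)=\frac1{\ell_n(t)}\int_Ih(r)e^{-tr}L^{(r)}\delta(t)\dd r .
$$
For $r\in I$, the factor $e^{-tr}/\ell_n(t)$ decays exponentially in $t$. Hence $B_h$ maps $E_\sigma$, and also each $\chi\phi_j$, into $E_\sigma$, with norm $O(\sup|h|)$.

\begin{lemma}\label{lem_transversal}
Suppose that $D$ and $\widetilde D$ have no common non-real zero. Let $\sigma>0$, and let $\rho\ne0$ be a continuous linear functional on $E_\sigma$ that vanishes on $LE_\sigma$. Then there are $h\in C_I^\infty$ and a function $\delta=\chi\sum_{j\le J}c_j\phi_j+g$, with $J$ finite and $g\in E_\sigma$, such that
$$
L\delta=0,\qquad\rho(B_h\delta)\ne0 .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: the functional.} By the Riesz representation theorem, $\rho$ is a measure with $\int w\dd|\rho|<\infty$. The relation $\rho\circ L=0$ says that $\rho(\mathrm{d}y)=v(y)\dd y/y$, where
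$$
v(y)=-\int_{[y/M,\,y/a]}K(t,y/t)\,(y/t)\,\rho(\mathrm{d}t).
$$
By \eqref{eq_K}, $|v(y)|\le C(1+y)/w(y)$. Thus $v=O(y^{-\sigma})$ at $0$, and $v$ grows at most polynomially at infinity. Substituting $\rho(\mathrm{d}t)=v(t)\dd t/t$, we find that $v$ is continuous and that
\begin{equation}\label{eq_adjoint}
v(y)+\int_a^MK(y/x,x)\,v(y/x)\dd x=0 .
\end{equation}
The function $v$ is not flat. Indeed, if it were, then for each $T$ and each $\gamma>0$ the finite number $S=\sup_{y\le T}y^{-\gamma}|v(y)|$ would satisfy $S\le C_Ta^{-\gamma}S$, with $C_T$ independent of $\gamma$. Taking $\gamma$ large would give $v=0$.

Lemma \ref{lem_expansion}(ii) applies to \eqref{eq_adjoint} with $p(s)=D(-s)$. So $v$ has a non-zero expansion at $0$, and the lowest exponent $z$ in each class satisfies $D(-z)=0$ and $\Re(-z)\le\sigma$. By Lemma \ref{lem_symbol}(i), there is $\tau>0$ such that all exponents of $v$ satisfy $|\Im z|\le\tau$.

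\emph{Step 2: a solution that oscillates faster than $v$.} By Lemma \ref{lem_symbol}(i), we can choose a regular $\sigma'>\sigma+1$ such that every zero of $D$ with $\Re s\ge\sigma'$ has $|\Im s|>2\tau$. By Lemma \ref{lem_Fredholm}, some non-zero finite combination $\phi=\sum c_j\phi_j$ has $L(\chi\phi)\in LE_{\sigma'}$. This gives a bounded solution $\delta=\chi\phi+g$ of $L\delta=0$, with $g\in E_{\sigma'}\subset E_\sigma$. It is non-zero because $\phi$ is not $o(t^{-N})$ at infinity.

The function $u=e^{-t}\delta$ satisfies $\sum_A(-1)^{|A|-1}\ell_{[n]\setminus A}u_A=0$, and hence \eqref{eq_flat}. By Lemma \ref{lem_flat}, $\delta$ is not flat. By Lemma \ref{lem_expansion}(ii), it has a non-zero expansion, and all of its exponents satisfy $\Re z\ge\sigma'$ and $|\Im z|>2\tau$. The lowest exponent in a class is a non-real zero of $D$, so it is not a zero of $\widetilde D$. By \eqref{eq_action}, $\widetilde L\delta$ also has a non-zero expansion, with exponents in the same classes. Consequently,
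\begin{equation}\label{eq_fast}
v\,\widetilde L\delta/\ell_n\ \text{ has a non-zero expansion at $0$, in which }\Re z>0\text{ and }|\Im z|>\tau .
\end{equation}

\emph{Step 3: analytic continuation.} We have $\rho(B_h\delta)=\int_Ih(r)\Lambda(r)\dd r$, where
$$
\Lambda(r)=\int_0^\infty\frac{v(t)}{\ell_n(t)}\,e^{-tr}L^{(r)}\delta(t)\,\frac{\mathrm{d}t}{t},\qquad r>a .
$$
We claim that $\Lambda$ is real analytic. The function $L\phi$ is holomorphic on $\Sigma$, and $|t|^N|L\phi|$ is bounded there. By \eqref{eq_contraction}, there is a holomorphic $g_1$ on $\Sigma$ with $Lg_1=L\phi$ and $|t|^N|g_1|$ bounded. On the positive axis $\phi-\delta$ has the same two properties, so it equals $g_1$. Thus $\delta=\phi-g_1$ extends holomorphically to $\Sigma$, where it is bounded at infinity and $O(|t|^{-N})$ at $0$.

On the positive axis, $\delta=O(t^{\sigma'})$. Apply the two-constants theorem in half-discs centered at $t>0$, with radius a small fixed multiple of $t$. Since $\sigma'>\sigma+1$, it gives $\delta=O(|t|^{\sigma+1})$ at $0$ in a thinner sector $\Sigma'$. The integral defining $\Lambda$ therefore converges locally uniformly for $r\in\Sigma'$ with $\Re r>a$, which proves the claim. It is now enough to show that $\Lambda$ does not vanish for all large $r$.

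\emph{Step 4: the limit $r\to\infty$.} By \eqref{eq_Lr} and the substitution $y=t(r+R_A)$,
\begin{equation}\label{eq_Lambda}
\Lambda(r)=\int_0^\infty e^{-tr}\,\frac{v\,\widetilde L\delta}{\ell_n}(t)\,\frac{\mathrm{d}t}{t}
+\sum_{A\subseteq[n-1]}(-1)^{|A|}\E\int_0^\infty V_A\Big(\frac{y}{r+R_A}\Big)e^{-y}\delta(y)\,\frac{\mathrm{d}y}{y},
\end{equation}
where $V_A=v/(\ell_n\ell_A)$ and the sum includes $A=\emptyset$. By Watson's lemma, a term $t^z(\log t)^i$ in \eqref{eq_fast} contributes $\partial_z^i[\Gamma(z)r^{-z}]$ to the first integral. Since $\Gamma$ has no zeros, that integral has a non-zero expansion as $r\to\infty$. All of its exponents have imaginary parts of modulus greater than $\tau$.

Each $V_A$ grows at most exponentially at infinity, and has an expansion at $0$ in which $\Re z\ge-\sigma$ and $|\Im z|\le\tau$. For every $\gamma>0$, it therefore differs from a partial sum of that expansion by at most $C_\gamma t^\gamma e^{C_0t}$ on $(0,\infty)$. For $r>2C_0$, this error contributes $O(r^{-\gamma})$ to \eqref{eq_Lambda}. Since $\delta=O(y^{\sigma'})$, the terms of the partial sum can be integrated separately. They give linear combinations of the quantities $\E[(r+R_A)^{-z}\log^i(r+R_A)]$, which have expansions with exponents $-z,-z-1,\ldots$.

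Thus the sum in \eqref{eq_Lambda} has an expansion whose exponents have imaginary parts of modulus at most $\tau$. It cannot cancel the expansion of the first integral, so $\Lambda\not\equiv0$. By analyticity, $\Lambda$ is not identically zero on $I$, and a suitable $h$ exists.
\end{proof}

\subsection{Proof of Theorem \ref{thm_counter}}

\textbf{Choice of the density.} Let $\mathcal F$ be the set of functions $f\in f_n+C_I^\infty$ that are positive on $[a,b]$. With the $C^\infty$ topology, $\mathcal F$ is a Baire space. For $f\in\mathcal F$, give $R_n$ the density $f/\int f$, and write $L_f$ for the resulting operator $L$. Changing $f$ within $\mathcal F$ does not alter the series in \eqref{eq_Watson}, so we may use the same $N$, $\phi_j$ and $q_c$ for all $f\in\mathcal F$.

We first check that the hypothesis of Lemma \ref{lem_transversal} holds on a dense subset of $\mathcal F$. The function $\widetilde D$ does not depend on $f$ and has countably many zeros. At a non-real zero $s$ of $\widetilde D$, the number $D(s)$ is a positive multiple of $\int f\xi_s$, where
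$$
\xi_s(r)=\sum_{A\subseteq[n-1]}(-1)^{|A|}\E(r+R_A)^s
$$
and $A=\emptyset$ is included. This is the mean of a difference of order $n-1$. Therefore, as $r\to\infty$,
$$
\xi_s(r)\sim(-1)^{n-1}s(s-1)\cdots(s-n+2)\,r^{s-n+1}\prod_{m<n}\E R_m .
$$
Being analytic, $\xi_s$ is not identically zero on $I$. Hence $\{f:D(s)\ne0\}$ is open and dense, and Baire's theorem gives the required dense set.

Next consider the operators
$$
\mathcal L_{f,\sigma,J}:\R^J\times E_\sigma\to E_\sigma,\qquad(c,g)\mapsto L_f\Big(\chi\sum_{j\le J}c_j\phi_j+g\Big).
$$
Let $\mathcal U_k$ be the set of $f\in\mathcal F$ for which, for some $\sigma>k$ and some $J$, this operator is surjective and Fredholm of positive index. We show that $\mathcal U_k$ is open and dense.

Write $\ell_f(t)=\int f(r)e^{-tr}\dd r$. Then $L_f=\ell_f^{-1}\int f(r)e^{-tr}L^{(r)}\dd r$, so
\begin{equation}\label{eq_perturb}
(\ell_{f+h}/\ell_f)\,L_{f+h}=L_f+B_h/\ell_f(0).
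\end{equation}
Multiplication by $\ell_{f+h}/\ell_f$ is an automorphism of $E_\sigma$. A small perturbation of a Fredholm operator is Fredholm with the same index, and the codimension of its range does not increase \cite[Section IV.5]{Kato}. Hence $\mathcal U_k$ is open.

Let $\mathcal O\subset\mathcal F$ be open and non-empty. Choose $\sigma>k$ that is regular for some member of $\mathcal O$. By Lemma \ref{lem_Fredholm}, after shrinking $\mathcal O$ we may assume that $L_f$ is Fredholm on $E_\sigma$ for every $f\in\mathcal O$. Choose $f\in\mathcal O$ and $J$ to minimize the codimension $d$ of the range of $\mathcal L=\mathcal L_{f,\sigma,J}$. The minimum is also attained at all nearby $f$, so we may assume that the hypothesis of Lemma \ref{lem_transversal} holds. By minimality, increasing $J$ does not change the range.

Suppose that $d>0$. Apply Lemma \ref{lem_transversal} to a non-zero functional that vanishes on the range, increasing $J$ if necessary. Let $\mathcal B$ be the operator induced by $B_h/\ell_f(0)$ on $\R^J\times E_\sigma$. We obtain $x\in\ker\mathcal L$ such that $\mathcal Bx$ is not in the range of $\mathcal L$. For $\eta\ne0$ and $\theta\in\R$,
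$$
(\mathcal L+\eta\mathcal B)(y+\theta x/\eta)=\mathcal Ly+\theta\,\mathcal Bx+\eta\,\mathcal By .
$$
As a function of $(y,\theta)$, the right-hand side is a small perturbation of a Fredholm operator whose range has codimension $d-1$. By \eqref{eq_perturb}, the range of $\mathcal L_{f+\eta h,\sigma,J}$ has codimension at most $d-1$ for small $\eta\ne0$. This contradicts minimality, so $d=0$. Increasing $J$ once more makes the index positive, and thus $\mathcal U_k$ meets $\mathcal O$.

By Baire's theorem, $\bigcap_k\mathcal U_k$ is dense. Fix $f$ in this intersection, as close to $f_n$ as desired, and replace $f_n$ by $f/\int f$.

\medskip\noindent
\textbf{Solution of the nonlinear equation.} Given $k\ge n-1$, take $\sigma>k$ and $J$ as in the definition of $\mathcal U_k$. Consider the map
$$
(c,g)\longmapsto\Phi(\chi q_c+g).
$$
It is a continuous polynomial map from $\R^J\times E_\sigma$ to $E_\sigma$. Indeed, $\Phi(\chi q_c)$ is an $E_\sigma$-valued polynomial in $c$, and each remaining term is a product of some $T_Bg$ with bounded factors. The derivative at the origin is $\mathcal L_{f,\sigma,J}$, which is surjective and has a non-zero finite-dimensional kernel. By the implicit function theorem, the map has zeros $(c,g)\ne(0,0)$ arbitrarily close to the origin.

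Put $\delta=\chi q_c+g$. If $\delta=0$, then $q_c=o(t^{-N})$, so $q_c=0$, and then $c=0$ and $g=0$. Hence $\delta\ne0$. For every $\eta>0$ we have thus found a continuous $\delta\not\equiv0$ such that
\begin{equation}\label{eq_small}
\Phi(\delta)=0,\qquad|\delta(t)|\le\eta\min(t^\sigma,1),\qquad\lim_{t\to\infty}\delta(t)=0 .
\end{equation}

\medskip\noindent
\textbf{Smoothness and monotonicity.} The polynomial $\Phi$ is affine in the variable $T_{\{1\}}\delta=\delta$, and the coefficient of that variable equals $1$ at the origin. For small $\eta$ we can therefore write
\begin{equation}\label{eq_Psi}
\delta=\Psi\big(T_A\delta:A\ne\{1\}\big),
\end{equation}
where $\Psi$ is a rational function that is analytic near $0$ and satisfies $\Psi(0)=0$.

For $A\ne\{1\}$, the density $f_A$ has bounded variation on $\R$. Let $\vartheta=t\,\mathrm{d}/\mathrm{d}t$. Integration by parts gives
\begin{equation}\label{eq_derivative}
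\vartheta T_A\delta(t)=-\frac1{\ell_A(t)}\int e^{-tx}\delta(tx)\dd\big(xf_A(x)\big)-\frac{t\ell_A'(t)}{\ell_A(t)}\,T_A\delta(t).
\end{equation}
This holds first for smooth $\delta$ and then, by locally uniform approximation, for continuous $\delta$. By \eqref{eq_Psi}, \eqref{eq_derivative} and induction, $\delta\in C^\infty(0,\infty)$ and $\vartheta^j\delta=O(t^\sigma)$ at $0$ for every $j$. As $\sigma>k$, it follows that $\delta\in C^k[0,\infty)$ and $\delta^{(j)}(0)=0$ for $j\le k$.

For $m\in A\setminus\{1\}$ we have
$$
\int e^{-tx}\,|\mathrm{d}f_A(x)|\le\ell_{A\setminus\{m\}}(t)\int e^{-tr}\,|\mathrm{d}f_m(r)|\le C(1+t)\,\ell_A(t),
$$
and also $|\ell_A'|\le M\ell_A$. Since $\sigma>1$, \eqref{eq_small}--\eqref{eq_derivative} give
$$
|\delta'(t)|\le C(1+1/t)\sup_{t\le y\le Mt}|\delta(y)|\le C\eta,\qquad t>0,
$$
with $C$ independent of $\eta$.

Let $\Fbar(t)=e^{-t}(1+\delta(t))$. Then $-\Fbar'/\Fbar=1-\delta'/(1+\delta)$, which is within $\min(\varepsilon,1/2)$ of $1$ when $\eta$ is small. So $\Fbar$ decreases from $1$ to $0$ and has properties (i)--(iii). It is not exponential, because $\Fbar'(0)=-1$ and $\delta\not\equiv0$. \qed

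\section{The case of equal coefficients}\label{sec_equal}

When all coefficients equal $1$, a finite order of contact with $e^{-t}$ is enough.

\begin{theorem}\label{thm_equal}
Let $R_1=\cdots=R_n=1$, and put $\sigma_+=n\log(n/\log2)$ and $\sigma_-=n\log(n/5)$.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item Suppose that $\Fbar(t)=e^{-t}+O(t^{\sigma_+})$ as $t\to0$, and that the identity in \eqref{eq_main} holds for $t<t_0$, where $0<t_0\le\infty$. Then $\Fbar(t)=e^{-t}$ for $t<nt_0$.
\item For all sufficiently large $n$, there is a survival function with $\Fbar(t)=e^{-t}+O(t^{\sigma_-})$ that satisfies the identity for all sufficiently small $t$, but differs from $e^{-t}$ in every neighborhood of $0$.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries}

Let $\Delta(s)=\sum_{i=0}^{n-1}(-1)^i\binom ni(1-i/n)^s$. Since $1-i/n\le e^{-i/n}$,
\begin{equation}\label{eq_binomial}
\sum_{i=1}^{n-1}\binom ni\Big(1-\frac in\Big)^\sigma<\exp(ne^{-\sigma/n})-1,\qquad\sigma>0 .
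\end{equation}
In particular, the value $\gamma$ of this sum at $\sigma=\sigma_+$ is less than $1$.

\begin{lemma}\label{lem_Stirling}
For all sufficiently large $n$, the function $\Delta$ has a zero with $\sigma_-<\Re s<\sigma_+$.
\end{lemma}

\begin{proof}
Since $\gamma<1$, there is no zero with $\Re s\ge\sigma_+$. Suppose that there is none with $\Re s>\sigma_-$. Then $\log\Delta$ is holomorphic in that half-plane, and $\log|\Delta|\le5$ there by \eqref{eq_binomial}. For $\Re s\ge\sigma_+$ we have the absolutely convergent series $\log\Delta=-\sum_{l\ge1}(1-\Delta)^l/l$. Let $x=(1-1/n)^2$. Since $1-2/n<x<1-1/n$, the coefficient of $x^s$ in this series is $-n^2/2$.

By the Borel--Carath\'eodory inequality, $\log\Delta$ is bounded in each closed vertical strip contained in the half-plane. Cauchy's theorem therefore allows the coefficients of the series to be computed as mean values on any line $s=\beta+\ii\tau$ with $\beta>\sigma_-$. On such a line, the nonnegative function $5-\log|\Delta|$ has mean $5$, and its product with $x^{-\ii\tau}$ has mean $n^2x^\beta/4$. Hence $n^2x^{\sigma_-}\le20$. But $n^2x^{\sigma_-}\to25$ as $n\to\infty$.
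\end{proof}

\subsection{Proof of Theorem \ref{thm_equal}}

Write $\Fbar(t)=e^{-t}(1+\delta(t))$. By \eqref{eq_Moebius}, the identity at the point $t/n$ is
\begin{equation}\label{eq_equal}
\delta(t)=\sum_{i=1}^{n-1}(-1)^{i-1}\binom ni\delta\Big(\frac{n-i}{n}\,t\Big)
+Q\Big(\delta\Big(\frac tn\Big),\ldots,\delta\Big(\frac{n-1}{n}\,t\Big)\Big),
\end{equation}
where $Q$ is a polynomial with no constant or linear terms.

In case (i), the number $S=\sup_{0<t\le t_1}t^{-\sigma_+}|\delta(t)|$ is finite. For small $t_1$, \eqref{eq_equal} gives $S\le\frac12(1+\gamma)S$, so $S=0$. Each further application of \eqref{eq_equal} lengthens the interval on which $\delta$ vanishes by the factor $n/(n-1)$, until $nt_0$ is reached.

For (ii), take $n$ so large that $\sigma_+<2\sigma_-$, and let $s$ be the zero given by Lemma \ref{lem_Stirling}. Substitute $\delta=\Re t^s+g$ in \eqref{eq_equal}. The linear terms in $\Re t^s$ cancel, leaving a fixed-point equation for $g$. Consider it on the unit ball of the space of $C^1$ functions on $(0,t_1]$ with norm $\sup t^{-\sigma_+}(|g|+|tg'|)$. The linear part has norm at most $\gamma$. The term involving $Q$ has norm $O(t_1^{2\Re s-\sigma_+})$ and Lipschitz constant $O(t_1^{\Re s})$. For small $t_1$, the contraction principle gives a solution.

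Since $\sigma_-<\Re s<\sigma_+$, the function $\delta$ is $O(t^{\sigma_-})$ and does not vanish identically near $0$. Also $\delta'(t)\to0$ as $t\to0$. Hence $e^{-t}(1+\delta(t))$ is positive and decreasing on a short interval starting at $0$, and it can be extended from there to a survival function. \qed

\section{Concluding remarks and open problems}\label{sec_conclusions}

The density in Theorem \ref{thm_counter} comes from a category argument. We do not know whether the perturbation is ever needed, or whether the conclusion holds when $R_2,\ldots,R_n$ are exactly uniform.

Theorem \ref{thm_smooth} uses the behavior of the densities at the right endpoint of their support. It remains to be decided whether infinite differentiability suffices for all coefficients with exponential moments, which is the class allowed in \cite{BR}.

The examples in Theorem \ref{thm_equal}(ii), unlike those in Theorem \ref{thm_counter}, are only shown to satisfy the identity near the origin. For equal coefficients and the identity on the whole half-line, the least sufficient order of contact may be smaller than $n\log n$, and we have not determined it.

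\begin{thebibliography}{00}

\bibitem{BR}
Bagyan, A., and Richards, D.~(2026). Cumulants, partitions, and generalizations of P\'olya's characterization of the normal distribution. arXiv:2611.29837.

\bibitem{Bryc}
Bryc, W.~(1995). \textsl{The Normal Distribution: Characterizations with Applications}. Lecture Notes in Statistics, vol.~100. Springer, New York.

\bibitem{Gupta}
Gupta, R.~C.~(1973). A characteristic property of the exponential distribution. \textit{Sankhy\=a B}, \textbf{35}, 365--366.

\bibitem{Henry}
Henry, D.~(1970). Small solutions of linear autonomous functional differential equations. \textit{J. Differential Equations}, \textbf{8}, 494--501.

\bibitem{JT}
Jessen, B., and Tornehave, H.~(1945). Mean motions and zeros of almost periodic functions. \textit{Acta Math.}, \textbf{77}, 137--279.

\bibitem{KKM}
Kakosyan, A.~V., Klebanov, L.~B., and Melamed, J.~A.~(1984). \textsl{Characterization of Distributions by the Method of Intensively Monotone Operators}. Springer, New York.

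\bibitem{Kato}
Kato, T.~(1976). \textsl{Perturbation Theory for Linear Operators}, second edition. Springer, Berlin.

\bibitem{KV}
Klebanov, L.~B., and Vol'kovich, Z.~E.~(2019). Some more results on characterization of the exponential distribution. arXiv:1911.11193.

\bibitem{Kondratev}
Kondrat'ev, V.~A.~(1967). Boundary value problems for elliptic equations in domains with conical or angular points. (Russian) \textit{Trudy Moskov. Mat. Obshch.}, \textbf{16}, 209--292.

\bibitem{Linnik}
Linnik, Yu.~V.~(1953). Linear forms and statistical criteria, I, II. (Russian) \textit{Ukrain. Mat. Zh.}, \textbf{5}, 207--243, 247--290.

\bibitem{Marc}
Marcinkiewicz, J.~(1939). Sur une propri\'et\'e de la loi de Gauss. \textit{Math. Zeitschrift}, \textbf{44}, 612--618.

\bibitem{SD}
Shimizu, R., and Davies, L.~(1981). General characterization theorems for the Weibull and the stable distributions. \textit{Sankhy\=a A}, \textbf{43}, 282--310.

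\bibitem{Titchmarsh}
Titchmarsh, E.~C.~(1926). The zeros of certain integral functions. \textit{Proc. London Math. Soc.} (2), \textbf{25}, 283--302.

\bibitem{ZKM}
Zinger, A.~A., Klebanov, L.~B., and Melamed, J.~A.~(1984). Characterizations of probability laws by the properties of identically distributed linear forms with random coefficients. (Russian) \textit{Zap. Nauchn. Sem. LOMI}, \textbf{136}, 58--73.

\end{thebibliography}

\end{document}
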